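**A SHORT PROOF OF CONVERGENCE OF THE RANDOMIZED DOUGLAS-RACHFORD METHOD FOR LINEAR SYSTEMS**

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Cai showed that the expectation of the randomized Douglas-Rachford (DR) iterates converges to a solution of a linear system and that their variance converges to zero. They assume that the system is consistent and has no zero row. Pairs of hyperplanes are drawn independently from a fixed distribution, under which every hyperplane is paired with a different one with positive probability. We give a short, self-contained proof of both statements under the same assumptions, for complex matrices. One more reflection turns a DR step into the average of two single reflections. Expanding one square then reduces the analysis to that of the randomized Kaczmarz method. The proof uses neither fixed point theory nor Kronecker products, and it gives an explicit linear rate in mean square from every initial point.

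**2020 Mathematics Subject Classification.** 65F10, 65F20, 90C25, 68W20.
**Key words and phrases.** Linear system, Douglas-Rachford method, Cimmino method, randomized Kaczmarz method, mean-square convergence.

## 1. Introduction.

Let
$$Ax=b,\qquad A\in\mathbb C^{m\times n},\quad b\in\mathbb C^m, \tag{1}$$
be a consistent linear system whose rows $A^{(1)},\dots,A^{(m)}$ are nonzero. The matrix may have any shape and need not have full rank. Solving (1) means finding a common point of the hyperplanes
$$C_i=\{x\in\mathbb C^n\mid A^{(i)}x=b^{(i)}\},\qquad i=1,\dots,m.$$

The Kaczmarz method [9] projects onto one hyperplane at a time, and Strohmer and Vershynin [11] proved a linear rate for its randomized version. The Douglas-Rachford (DR) method [4] reflects in two sets successively and averages the result with the current point. Borwein and Tam [2] treated many sets by running through pairs cyclically. Hu and Cai [8] drew the pairs of hyperplanes at random, from any fixed distribution satisfying the covering condition (2) below.

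The main result of [8, Theorems 3.3 and 3.4] is that the expectation of the iterates converges to a solution and the variance converges to zero. The argument first determines the common fixed points of the DR operators. It then applies a convergence theorem for averaged operators twice: to the mean DR operator, and to a mean Kronecker product acting on $\mathbb C^{n^2}$.

Linear rates in mean square are known for real matrices and particular distributions. Han, Su and Xie [6, Theorem 3.1] draw the rows independently, in proportion to their squared norms, so that the expected product of reflections factors. Guo, Xiang, Han and Xie [5, Proposition 3.1 and Theorem 3.2] treat sampling without replacement and volume sampling. For each rule they compute an $m\times m$ matrix and prove that it is positive definite.

Arbitrary distributions can be reached through the theory of random iterations of averaged operators; see Hermer, Luke and Sturm [7, Theorem 3.6 and Section 3.4] and Tian [12]. That route bounds the decrease of the squared error from below by the squared length of the step. To apply it, one must still identify the common fixed points and, for a rate, verify an error bound.

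In this article we bound the decrease directly by the residuals of the two chosen equations. This one inequality replaces both the averagedness property and the fixed point lemma. Its expectation is a weighted sum of squared residuals, and the covering condition says exactly that the weights are positive. No expected product of reflections has to be computed, so all distributions allowed in [8] are treated at once.

The ingredients are known, and our contribution is to combine them into a short proof. The reflection identity that we start from appears, for real subspaces, in Bauschke, Bello Cruz, Nghia, Phan and Wang [1, Proposition 3.5(i)]. It produces a two-row step of Cimmino's method [3]. Our estimate of that step is a two-row case of one used by Necoara [10, proof of Theorem 4.1] for block Kaczmarz methods. The final averaging follows [11]. Everything we need is proved below.

## 2. Preliminary.

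### 2.1. Notations and problems.

We write $\|\cdot\|$ for the Euclidean norm and $^*$ for the conjugate transpose. Put
$$u_i=\frac{(A^{(i)})^*}{\|A^{(i)}\|},\qquad c_{ij}=|u_i^*u_j|,\qquad \operatorname{row}(A)=\operatorname{span}\{u_1,\dots,u_m\}=(\ker A)^\perp .$$
For any solution $x_*$ of (1) we have $C_i=x_*+u_i^\perp$. By the Cauchy-Schwarz inequality, $c_{ij}\le 1$, with equality exactly when $C_i=C_j$.

The reflection in $C_i$ and the DR operator of the pair $(i,j)$ are
$$R_ix=x+2\,\frac{b^{(i)}-A^{(i)}x}{\|A^{(i)}\|^2}\,(A^{(i)})^*,\qquad T_{ij}=\frac{I+R_jR_i}{2}.$$
Note that $R_ix-x_*=(I-2u_iu_i^*)(x-x_*)$. Thus, if we move the origin to $x_*$, then $R_i$ becomes the unitary matrix $I-2u_iu_i^*$, whose square is $I$. The formula for $T_{ij}$ is unchanged.

Let $S$ be a set of ordered pairs of distinct indices in $\mathcal M=\{1,\dots,m\}$. The covering condition of [8, (9)] is
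$$\bigcup_{(i,j)\in S,\ C_i\ne C_j}\{i,j\}=\mathcal M. \tag{2}$$
It forces $\operatorname{rank}(A)\ge2$. It allows $S$ to contain pairs with $C_i=C_j$ as well.

### 2.2. A useful lemma.

**Lemma 2.1.** *Place the origin at a solution of (1). Then for all $i,j\in\mathcal M$ and $x\in\mathbb C^n$,*
$$\|T_{ij}x\|^2\le\|x\|^2-(1-c_{ij})\big(|u_i^*x|^2+|u_j^*x|^2\big). \tag{3}$$

**Proof.** Let $\alpha=u_i^*x$ and $\beta=u_j^*x$. Since $R_j^2=I$,
$$R_jT_{ij}x=\tfrac12(R_jx+R_ix)=x-\alpha u_i-\beta u_j .$$
Since $R_j$ preserves norms, expanding the square gives
$$\|T_{ij}x\|^2=\|x\|^2-|\alpha|^2-|\beta|^2+2\operatorname{Re}\big(\bar\alpha\beta\,u_i^*u_j\big).$$
The last term is at most $2c_{ij}|\alpha||\beta|\le c_{ij}(|\alpha|^2+|\beta|^2)$. $\square$

## 3. Randomized Douglas-Rachford method for linear systems.

We state the method of [8], allowing an arbitrary initial point.

---

**Algorithm 1** Randomized DR method

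**Input:** a set $S$ of pairs, probabilities $p_{ij}>0$ for $(i,j)\in S$ with sum $1$, and a point $x_0\in\mathbb C^n$.

For $k=1,2,\dots$:

1. Draw $(i,j)\in S$ with probability $p_{ij}$, independently of the past.
2. Set $x_k=T_{ij}x_{k-1}$.

---

Set $p_{ij}=0$ for $(i,j)\notin S$, and define
$$w_i=\sum_{j=1}^m(p_{ij}+p_{ji})(1-c_{ij}),\qquad 
\lambda=\min_{v\in\operatorname{row}(A),\ \|v\|=1}\ \sum_{i=1}^m w_i|u_i^*v|^2 .$$
Thus $\lambda$ is the least eigenvalue of $\sum_i w_iu_iu_i^*$ on $\operatorname{row}(A)$. As in [8], expectations are taken with $x_0$ given. The variance of $x_k$ is the matrix $Dx_k=E\big[(x_k-Ex_k)(x_k-Ex_k)^*\big]$.

**Theorem 3.1.** *Suppose that (1) is consistent, $A$ has no zero row, and $S$ satisfies (2). Let $\{x_k\}$ be the iterates of Algorithm 1, and let $x_*$ be the solution of (1) nearest to $x_0$. Then $0<\lambda\le1$ and*
$$E\|x_k-x_*\|^2\le(1-\lambda)^k\|x_0-x_*\|^2,\qquad k\ge1. \tag{4}$$
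*In particular,*
$$\lim_{k\to\infty}Ex_k=x_*\qquad\text{and}\qquad\lim_{k\to\infty}Dx_k=0 .$$

**Proof.** By (2), every $w_i$ is positive. A nonzero vector in the span of the $u_i$ cannot be orthogonal to all of them, so $\lambda>0$.

Move the origin to $x_*$. The solution set becomes $\ker A$, and its nearest point to $x_0$ is $0$, so $x_0\in\operatorname{row}(A)$. Each $R_i$ changes a vector by a multiple of $u_i$, so every $x_k$ lies in $\operatorname{row}(A)$.

Multiply (3) by $p_{ij}$ and sum. For $x\in\operatorname{row}(A)$ this gives
$$\sum_{i,j}p_{ij}\|T_{ij}x\|^2\le\|x\|^2-\sum_{i=1}^m w_i|u_i^*x|^2\le(1-\lambda)\|x\|^2. \tag{5}$$
The left side is nonnegative, so $\lambda\le1$. At $x=x_{k-1}$ the left side equals $E\big[\|x_k\|^2\mid x_{k-1}\big]$. Hence $E\|x_k\|^2\le(1-\lambda)E\|x_{k-1}\|^2$, and (4) follows by induction.

Finally,
$$\|Ex_k\|^2+\operatorname{tr}(Dx_k)=E\|x_k\|^2\longrightarrow0 .$$
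Since $Dx_k$ is positive semidefinite, both limits follow. $\square$

**Remark 1.** Taking $x_0\in\operatorname{row}(A)$ gives Theorems 3.3 and 3.4 of [8]. In this case $x_*\in\operatorname{row}(A)$, so $x_*$ is the least norm solution and does not depend on $x_0$. Suppose that $x_0$ is itself random in $\operatorname{row}(A)$, independent of the pairs, with $E\|x_0\|^2<\infty$. Then averaging (4) over $x_0$ shows that both limits also hold unconditionally.

**Remark 2.** The fixed point lemma [8, Lemma 2.1] was not used, and it now follows as a by-product. With the origin at a solution, the first inequality in (5) holds for every $x\in\mathbb C^n$. If $T_{ij}x=x$ for all $(i,j)\in S$, it forces $u_i^*x=0$ for all $i$, so $x$ is a solution.

## 4. Examples.

The proof is complete, and this section only illustrates the constant $\lambda$. In each example the pair is uniform among the $m(m-1)$ ordered pairs of distinct indices.

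**Example 1.** Let $A$ be the identity matrix of order $n\ge2$. Then $w_i=\lambda=2/n$. The operator $T_{ij}$ sets coordinates $i$ and $j$ of the error to zero and leaves the others unchanged. A given coordinate is untouched after $k$ steps with probability $(1-2/n)^k$. Hence (4) is an equality for every $x_0$ and $k$.

**Example 2.** Suppose that $c_{ij}\le\mu<1$ whenever $i\ne j$. Let $\kappa$ be the least eigenvalue of $\frac1m\sum_iu_iu_i^*$ on $\operatorname{row}(A)$. Then $w_i\ge2(1-\mu)/m$, so
$$1-\lambda\le1-2(1-\mu)\kappa .$$
The standard bound for two steps of the uniform randomized Kaczmarz method has the factor $(1-\kappa)^2$; see [11] and [10, Section 3.3]. For small $\mu$ and $\kappa$, the two bounds give nearly the same progress per row used. This agrees with the experiments in [8, Section 4].

**Example 3.** The bound (4) is not always sharp. Take two lines in $\mathbb R^2$ with $c=c_{12}\in(0,1)$. The matrix $u_1u_1^*+u_2u_2^*$ has eigenvalues $1\pm c$, and $w_1=w_2=1-c$. Thus $1-\lambda=2c-c^2$, whereas each step multiplies the squared error by exactly $c^2$ [1, Section 5].

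## 5. Conclusions and future works.

For a consistent system with nonzero rows, and any fixed distribution on pairs satisfying (2), both convergence theorems of Hu and Cai follow from inequality (3). The same argument identifies the limit for every initial point and gives a linear rate in mean square. We do not claim that this rate improves on those of [5, 6] for the distributions studied there.

The constant $\lambda$ is a minimum of linear functions of the $p_{ij}$, so maximizing it over the probabilities is a convex optimization problem. It would be useful to know whether inexpensive approximate maximizers make the method faster in practice.

## REFERENCES

Where an arXiv identifier is given, statement numbers refer to that version.

[1] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang, The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle, *Journal of Approximation Theory*, 185 (2014), 63–79. arXiv:1309.4709.

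[2] J. M. Borwein and M. K. Tam, A cyclic Douglas-Rachford iteration scheme, *Journal of Optimization Theory and Applications*, 160 (2014), 1–29.

[3] G. Cimmino, Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari, *La Ricerca Scientifica*, 9 (1938), 326–333.

[4] J. Douglas and H. H. Rachford, On the numerical solution of heat conduction problems in two and three space variables, *Transactions of the American Mathematical Society*, 82 (1956), 421–439.

[5] L. Guo, R. Xiang, D. Han and J. Xie, Enhanced randomized Douglas-Rachford method for linear systems: Improved probabilities and adaptive momentum, preprint, 2025. arXiv:2506.10261.

[6] D. Han, Y. Su and J. Xie, Randomized Douglas-Rachford methods for linear systems: Improved accuracy and efficiency, *SIAM Journal on Optimization*, 34 (2024), 1045–1070. arXiv:2207.04291.

[7] N. Hermer, D. R. Luke and A. Sturm, Random function iterations for consistent stochastic feasibility, *Numerical Functional Analysis and Optimization*, 40 (2019), 386–420. arXiv:1808.05426.

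[8] L. Hu and X. Cai, Convergence of a randomized Douglas-Rachford method for linear system, *Numerical Algebra, Control and Optimization*, 10 (2020), 463–474.

[9] S. Kaczmarz, Angenäherte Auflösung von Systemen linearer Gleichungen, *Bulletin International de l'Académie Polonaise des Sciences et des Lettres, Série A*, 35 (1937), 355–357.

[10] I. Necoara, Faster randomized block Kaczmarz algorithms, *SIAM Journal on Matrix Analysis and Applications*, 40 (2019), 1425–1452. arXiv:1902.09946.

[11] T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *Journal of Fourier Analysis and Applications*, 15 (2009), 262–278.

[12] J. Tian, Random nonlinear fusion frames from averaged operator iterations, preprint, 2025. arXiv:2509.09927.
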